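\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\def\m{\mathcal}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Exact minimax posterior contraction in stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian block models for networks usually combine a multinomial-Dirichlet prior on the labels with independent priors on the block probabilities. With $n$ nodes and $k$ communities, the known contraction rate of this posterior is $k^2\log(n/k)/n^2+\log k/n$, which can exceed the minimax rate by a logarithmic factor. We show that the factor is really present, and that no hyperprior on the label proportions or on the common law of the block probabilities removes it. We then remove it with an explicit conjugate prior that favours balanced partitions. Under the Bernoulli likelihood, its posterior contracts at the minimax rate in Hellinger distance, with $k$ unknown and no condition on the edge probabilities. It also satisfies an oracle inequality when no block model holds. After an automatic truncation, its draws attain the minimax Frobenius rate for sparse networks without knowledge of the sparsity level.
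\end{abstract}

\section{Introduction}
Social and biological networks often contain groups of nodes with similar patterns of connection. The stochastic block model \citep{hll} describes such data by dividing the $n$ nodes into $k$ communities and assigning one edge probability to each pair of communities. A basic problem is to estimate the $n\times n$ matrix $\theta$ of edge probabilities from one observed network.

The frequentist benchmarks are known. In mean squared error the minimax rate is $\epsilon_{n,k}^2=k^2/n^2+\log k/n$ \citep{glz}. If all edge probabilities are at most $\rho$, it becomes $\min(\rho\epsilon_{n,k}^2,\rho^2)$ \citep{ktv,glmz}. These rates are attained by constrained least squares, which \citet{glmz} also tune by cross-validation. \citet{gk} prove an oracle inequality for constrained maximum likelihood, with a remainder inflated by the squared ratio of an upper to a lower bound on the entries.

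On the Bayesian side, \citet{pb} studied the customary prior \citep{ns}, with multinomial-Dirichlet labels and uniform block probabilities. For known $k$ and edge probabilities bounded away from $0$ and $1$, they obtained the rate $k^2\log(n/k)/n^2+\log k/n$; see also \citet{gpb}. The closest work to ours is that of \citet{gvz}, who reach $\epsilon_{n,k}^2$ adaptively in $k$ and prove a Frobenius oracle inequality. They replace the Bernoulli likelihood by a Gaussian one with unit variance, and their bound does not improve as the network becomes sparse. \citet{bn} also use a Gaussian working likelihood. These results do not decide whether the logarithm of \citet{pb} is necessary, or what can be achieved with the likelihood of the model itself.

In this article we answer both questions. We give a conjugate prior whose posterior contracts at the rate $\epsilon_{n,k}^2$ in squared Hellinger distance, for every $k$ and every block model. This loss dominates the squared error and takes account of small probabilities. From it we derive the sparse minimax rate for truncated posterior draws, with neither $k$ nor $\rho$ known. In the other direction, we determine the exact worst-case rate of the customary prior, and show that every prior with conditionally independent and identically distributed block probabilities loses the logarithm unless it strongly penalizes the merging of communities. The tendency of Bayesian block models to merge communities is known as the resolution limit \citep{peixoto,pr}. Our lower bounds concern its effect on the estimation of $\theta$, and allow arbitrary hyperpriors.

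The upper bound rests on the classical fact that a Jeffreys mixture of $N$ Bernoulli trials is comparable to $N^{-1/2}$ times the maximized likelihood \citep{kt}. Our prior on partitions cancels these factors. A corresponding determinant appears in the elliptical Laplace prior of \citet{gvz}, and we also follow them in using exponential complexity weights. In place of tests we use square roots of likelihood ratios, as in \citet{bc} and \citet{walker}, with a bound for a single block that is uniform up to the boundary of $[0,1]$. The general lower bound constructs two neighbourhoods whose prior masses are far apart under every prior in the class, and concludes in the manner of \citet{castillo}.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm. The operations $\theta\wedge t$ and $(\theta-t)_+$ act entrywise. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise, and $n\ge2$ throughout. For $p,q\in[0,1]$ let
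\[
h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad
K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
For matrices, $h^2$ and $K$ denote the sums over all entries. Then $h$ is a metric, and we have the standard inequalities
\begin{equation}\label{eq:basic}
(p-q)^2\le h^2(p,q)\le K(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad (p-q)^2\le2(p+q)h^2(p,q).
\end{equation}

Let $J$ be the $\mathrm{Beta}(1/2,1/2)$ law. Write $p=\sin^2\psi$ and $q=\sin^2\phi$ with $\psi,\phi\in[0,\pi/2]$. Under $J$ the angle $\phi$ is uniform. Also $h(p,q)=2\sin(|\phi-\psi|/2)$, which increases with $|\phi-\psi|$ and satisfies
\[
8\pi^{-2}(\phi-\psi)^2\le h^2(p,q)\le(\phi-\psi)^2 .
\]
Let $p_1,\dots,p_N$ have angles $\psi_e$ with average $\bar\psi$. Since $\sum_e(\phi-\psi_e)^2\ge N(\phi-\bar\psi)^2$, a Gaussian integral gives
\begin{equation}\label{eq:gauss}
\sqrt N\int\exp\Big\{-\gamma\sum_{e=1}^Nh^2(q,p_e)\Big\}J(dq)\le\sqrt{\frac{\pi}{2\gamma}},\qquad\gamma>0 .
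\end{equation}

\section{Stochastic block models}\label{sec:sbm}
As in \citet{pb}, the network is directed and may have loops. We observe independent $A_{ij}\sim\mathrm{Bernoulli}(\theta^0_{ij})$, $1\le i,j\le n$, and write $\bbE_0$ for the expectation. The posterior of a prior $\Pi$ is $\Pi_n(\cdot\mid A)$, taken equal to $\Pi$ if the marginal likelihood vanishes. We write $\Eb$ for the expectation when $A$ is generated from $\theta^0$ and the parameter is then drawn from the posterior.

Let $\m Z_n$ be the set of partitions of the nodes, each encoded by a label vector $z$ with clusters numbered in order of appearance. A partition has $k_z$ nonempty clusters, of sizes $n_1,\dots,n_{k_z}$. Its $k_z^2$ \emph{blocks} are the sets $\{(i,j):z_i=r,\ z_j=s\}$. For $Q\in[0,1]^{k_z\times k_z}$ put $\theta^{z,Q}_{ij}=Q_{z_iz_j}$, and let $\Theta_k=\{\theta^{z,Q}:k_z\le k\}$. Define
\[
\m H(z)=\sum_rn_r\log(n/n_r),\qquad\Delta(z)=k_z^2+\m H(z).
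\]
Since $\m H(z)/n$ is an entropy, $\Delta(z)\le k^2+n\log k=n^2\epsilon_{n,k}^2$ when $k_z\le k$. The proposed prior is
\begin{equation}\label{eq:prior}
p(z)\ \propto\ e^{-11\Delta(z)}\prod_{r=1}^{k_z}n_r^{\,k_z},\qquad
Q_{rs}\mid z\ \stackrel{\mathrm{ind}}{\sim}\ \mathrm{Beta}(1/2,1/2).
\end{equation}
It depends only on $n$, and $Q$ can be integrated out in closed form. The product in \eqref{eq:prior} equals $\prod_{r,s}\sqrt{n_rn_s}$. The following lemma controls sums over partitions.

\begin{lemma}\label{lem:count}
We have $\sum_{z\in\m Z_n}e^{-k_z^2-2\m H(z)}\le1$. If $k_z\ge2$, then $\m H(z)\ge\log n$.
\end{lemma}
\begin{proof}
A multinomial probability is at most one, so $n!/\prod_rn_r!\le e^{\m H(z)}$. The left side is at least $n$ when $k_z\ge2$. It also bounds the number of partitions with given sizes $n_1\ge\dots\ge n_k$. These partitions therefore contribute at most $e^{-k^2-\m H}\le e^{-k^2}\prod_{r\ge2}2^{-n_r}$ to the sum, as $n_r\le n/2$ for $r\ge2$. Sum over $n_2,\dots,n_k\ge1$, and then over $k$.
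\end{proof}

We compare \eqref{eq:prior} with the prior of \citet{pb}. There $k$ is given, the labels are drawn independently from a vector $w$, and
\begin{equation}\label{eq:usual}
w\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_k),\qquad Q_{rs}\stackrel{\mathrm{ind}}{\sim}U(0,1).
\end{equation}
We assume that all $\alpha_r$ lie in $[1/a,a]$ for a fixed $a\ge1$.

We also consider a much larger class. A distribution $p$ on $\m Z_n$ has \emph{merging cost at most $\lambda$} if $p(z)\le e^\lambda p(z')$ whenever each cluster of $z'$ is a union of clusters of $z$. Given such a $p$ and any law $G$ on $[0,1]$, draw $z$ from $p$ and the $Q_{rs}$ independently from $G$. Let $\m C(\lambda)$ consist of all mixtures of these priors over $(p,G)$.

\begin{lemma}\label{lem:usual}
(a) Under \eqref{eq:usual} with $k\le n$, each partition with $k_z\le k$ has probability at least $(4a^2k)^{-n}$.
(b) Independent labels from any probability vector $w$ on $\{1,\dots,n\}$ induce a distribution with merging cost at most $n\log n$.
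\end{lemma}
\begin{proof}
(a) In terms of rising factorials, a label vector has probability $\prod_r\alpha_r^{(n_r)}/(\sum_r\alpha_r)^{(n)}$. The numerator is at least $a^{-n}\prod_rn_r!\ge(ak)^{-n}n!$. The denominator is at most $a^nn!\binom{n+k-1}{n}\le(4a)^nn!$.

(b) Some label vector inducing $z$ has probability at least $n^{-n}p(z)$. In each cluster of $z'$, give all nodes the most probable label occurring there. The new vector induces $z'$ and is at least as probable.
\end{proof}

\section{Posterior convergence rates in stochastic block models}
The benchmark is the minimax lower bound: for $2\le k\le n$ and $0<\rho\le1$,
\begin{equation}\label{eq:minimax}
\inf_{\hat\theta}\ \sup_{\theta^0\in\Theta_k\cap[0,\rho]^{n\times n}}\ \frac1{n^2}\bbE_0\norm{\hat\theta-\theta^0}^2\gtrsim\min(\rho\epsilon_{n,k}^2,\rho^2).
\end{equation}
For undirected networks without loops this is Proposition 2.4 of \citet{ktv}. It transfers to our setting as follows. From an undirected model with $\lfloor k/2\rfloor$ communities and a set $S$ of nodes, form the directed $k$-block model that keeps the entries in $S\times S^c$ and sets the others to zero. The original mean matrix is four times the average over all $S$ of the new ones, so convexity gives \eqref{eq:minimax} for $k\ge4$. For $k=2,3$, apply Assouad's lemma to the matrices with constant rows taking the values $\rho/4$ and $\rho/4+\min(\rho,\sqrt{\rho/n})/4$.

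A very small block carries little information about its probability, and a few large fitted entries can dominate the Frobenius error in a sparse network. We therefore attach to each draw $\theta=\theta^{z,Q}$ the truncated matrix
\[
\tilde\theta=\theta\wedge\tau,\qquad\tau=\min\{t\in[0,1]:h^2(\theta,\theta\wedge t)\le40\Delta(z)\}.
\]
This is a function of $(z,Q)$ alone. Our main result is the following.

\begin{theorem}\label{thm:main}
Use the prior \eqref{eq:prior}. Let $\theta^0\in[0,1]^{n\times n}$ be arbitrary, and put
\[
\m R(\theta^0)=\inf_{z,Q}\big\{K(\theta^0,\theta^{z,Q})+14\Delta(z)\big\}.
\]
\begin{itemize}
\item[(i)] If $\theta^0=\theta^{z^0,Q^0}$, then $\bbE_0\Pi_n\{h^2(\theta,\theta^0)>56\Delta(z^0)+8t\mid A\}\le e^{-t}$ for all $t>0$. In particular, for all $1\le k\le n$,
\[
\sup_{\theta^0\in\Theta_k}\bbE_0\Pi_n\Big\{\frac1{n^2}h^2(\theta,\theta^0)>64\Big(\frac{k^2}{n^2}+\frac{\log k}n\Big)\ \Big|\ A\Big\}\le e^{-k^2-n\log k},
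\]
and the same holds with $\norm{\theta-\theta^0}^2$ in place of $h^2(\theta,\theta^0)$.
\item[(ii)] $\Eb\{h^2(\theta,\theta^0)+4\Delta(z)\}\le4\m R(\theta^0)$.
\item[(iii)] If $\rho\in[n^{-2},1]$ and $\max_{ij}\theta^0_{ij}\le\rho$, then $\Eb\norm{\tilde\theta-\theta^0}^2\lesssim\min\{\rho\m R(\theta^0),\rho^2n^2\}$. For $\theta^0\in\Theta_k$ this gives
\[
\frac1{n^2}\Eb\norm{\tilde\theta-\theta^0}^2\lesssim\min(\rho\epsilon_{n,k}^2,\rho^2).
\]
\end{itemize}
\end{theorem}

\begin{rem}
By \eqref{eq:minimax}, the displayed rates are minimax for all $k\ge2$ at once. The bound through $\Delta(z^0)$ can be much smaller: if all but $s$ nodes lie in one community, then $\Delta(z^0)\le k^2+s\log(enk/s)$. By convexity, (iii) also holds for the posterior mean of $\tilde\theta$. The proof applies to undirected networks without loops if sums are taken over $i<j$ and the product in \eqref{eq:prior} is replaced by $\prod_b\sqrt{N_b}$, where $N_b$ counts the unordered pairs in a nonempty block $b$.
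\end{rem}

\citet{pb} asked about adaptation to $k$ and about graphons. Part (i) settles the first question, and the oracle inequality addresses the second.

\begin{corollary}\label{cor:graphon}
Let $\theta^0_{ij}=\rho f(\xi_i,\xi_j)$, where $1/n\le\rho\le1/2$, the $\xi_i\in[0,1]$ are arbitrary, and $f:[0,1]^2\to[0,1]$. Suppose that $\sqrt f$ is H\"older with exponent $\nu\in(0,1]$ and constant $M$ in the maximum norm. Then, under \eqref{eq:prior},
\[
\frac1{n^2}\Eb\norm{\tilde\theta-\theta^0}^2\le C_{\nu,M}\Big\{\rho^{\frac{2+\nu}{1+\nu}}n^{-\frac{2\nu}{1+\nu}}+\frac{\rho\log(en\rho)}n\Big\}.
\]
\end{corollary}
The condition holds for every $\nu$-H\"older $f$ bounded away from zero. The rate is that of \citet[Corollary 2.7]{ktv}, whose estimator is tuned using $\nu$ and $\rho$.

The next two results show that a change of prior is needed.

\begin{theorem}\label{thm:usual}
Use the prior \eqref{eq:usual}, and let $\hat\theta$ be the posterior mean. For $2\le k\le n$, with constants depending only on $a$,
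\[
\sup_{\theta^0\in\Theta_k}\bbE_0\norm{\hat\theta-\theta^0}^2\ \asymp\ \sup_{\theta^0\in\Theta_k}\Eb\norm{\theta-\theta^0}^2\ \asymp\ k^2\log(en/k)+n\log k .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $C_0\sqrt n\le k\le n/C_0$ and $R=k^2\log(n/k)$. There is a matrix $\theta^0\in\Theta_k\cap[1/4,3/4]^{n\times n}$ such that every prior in $\m C(cR)$ satisfies
\[
\bbE_0\Pi_n\big\{\norm{\theta-\theta^0}^2\le c\,k^2\log(n/k)\mid A\big\}\le e^{-cR}.
\]
Moreover, $cR\ge2n\log n$ in this range.
\end{theorem}

\begin{rem}
By Lemma \ref{lem:usual}(b), the theorem covers any joint hyperprior on the number of labels (at most $n$), their proportions and the law $G$, even one that depends on $n$ and $k$. It also covers the Chinese restaurant process with fixed concentration, which gives each partition probability at least $n^{-2n}$ for large $n$. When $k=n^\delta$ with $1/2<\delta<1$, all these priors miss the minimax rate by at least a factor of order $\log n$. Under \eqref{eq:prior}, the log prior odds of $k$ equal clusters against one cluster are then $(1+o(1))R$. The theorem shows that a merging cost of this order is necessary.
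\end{rem}

\subsection{Geometry of a single block}
Given $z$, the likelihood and the prior factorize over blocks, so the upper bounds reduce to one-dimensional estimates. We first show that every point of $[0,1]$, including the endpoints, has a Kullback--Leibler neighbourhood with enough Jeffreys mass.

\begin{lemma}\label{lem:interval}
For $p\in[0,1]$ and $N\ge1$ there is an interval $I$ with $J(I)=1/(2\pi\sqrt N)$ such that $NK(p,q)\le3/8$ and $Nh^2(p,q)\le1/16$ for all $q\in I$.
\end{lemma}
\begin{proof}
By symmetry assume $\psi\le\pi/4$. Take the angles $\phi=\psi+u$ with $0<u\le1/(4\sqrt N)$. The claims about $J(I)$ and $h$ follow from Section \ref{sec:prelim}. Since $\cos\phi/\cos\psi\ge\cos u-\sin u\ge23/32$,
\[
\frac{q-p}{\sqrt{q(1-q)}}=\sin u\,\Big(\frac{\cos\psi}{\cos\phi}+\frac{\sin\psi}{\sin\phi}\Big)\le\frac{55}{23}u .
\]
Hence $K(p,q)\le6u^2$ by \eqref{eq:basic}.
\end{proof}

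Let $X_e\sim\mathrm{Bernoulli}(p_e)$, $1\le e\le N$, be independent, with arbitrary $p_e\in[0,1]$. Let $\hat p$ and $\bar p$ be the averages of the $X_e$ and of the $p_e$. With $f_q$ the Bernoulli mass function, put
\[
L(q)=\prod_e\frac{f_q(X_e)}{f_{p_e}(X_e)}=L(\hat p)e^{-NK(\hat p,q)},\qquad H(q)=\sum_eh^2(q,p_e).
\]

\begin{lemma}\label{lem:block}
The following bounds hold:
\begin{align}
\sqrt N\int L\,dJ&\ge L(\hat p)/10,\label{eq:ba}\\
\bbE\Big(\sqrt N\int Le^{H/4}\,dJ\Big)^{1/2}&\le e^4,\label{eq:bb}\\
\bbE\,\frac{\int e^{Nh^2(q,\bar p)/4}L(q)\,J(dq)}{\int L\,dJ}&\le e^4.\label{eq:bc}
\end{align}
\end{lemma}
\begin{proof}
Let $I$ be the interval of Lemma \ref{lem:interval} for $\hat p$. Integration over $I$ gives \eqref{eq:ba}, because $2\pi e^{3/8}<10$.

For \eqref{eq:bb}, use $H(q)\le2H(\hat p)+2Nh^2(\hat p,q)$, $K\ge h^2$ and \eqref{eq:gauss} to get
\[
\sqrt N\int Le^{H/4}\,dJ\le\sqrt\pi\,L(\hat p)e^{H(\hat p)/2}.
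\]
For $q\in I$ we have $L(\hat p)\le e^{3/8}L(q)$ and $H(\hat p)\le\frac32H(q)+3Nh^2(\hat p,q)\le\frac32H(q)+\frac3{16}$. Average over $I$ and then enlarge the domain of integration. As $2\pi e^{15/64}<8$,
\[
L(\hat p)^{1/2}e^{H(\hat p)/4}\le8\sqrt N\int L^{1/2}e^{3H/8}\,dJ .
\]
For fixed $q$, $\bbE L(q)^{1/2}=\prod_e\{1-h^2(q,p_e)/2\}\le e^{-H(q)/2}$. By \eqref{eq:gauss} with $\gamma=1/8$, the left side of \eqref{eq:bb} is at most $16\pi^{3/4}<e^4$.

For \eqref{eq:bc}, combine \eqref{eq:ba}, $h^2(q,\bar p)\le2h^2(q,\hat p)+2h^2(\hat p,\bar p)$ and \eqref{eq:gauss}. The ratio is then at most $10\sqrt\pi\,e^{NK(\hat p,\bar p)/2}$. Theorem 1 of \citet{hoeffding}, which allows unequal $p_e$, gives $\bbP(\hat p\ge x)\le e^{-NK(x,\bar p)}$ for $x\ge\bar p$, and likewise for the lower tail. Thus $\bbP\{NK(\hat p,\bar p)>t\}\le2e^{-t}$ and $\bbE e^{NK(\hat p,\bar p)/2}\le3$. Finally, $30\sqrt\pi<e^4$.
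\end{proof}

\section{Proofs of the theorems}
Let $\Lambda(\theta)=\prod_{ij}f_{\theta_{ij}}(A_{ij})/f_{\theta^0_{ij}}(A_{ij})$. For a block $b$ of a partition, $N_b$, $L_b$ and $H_b$ denote the quantities of Lemma \ref{lem:block} formed from the entries of $A$ and $\theta^0$ in $b$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:graphon}}
Put $F=h^2(\theta,\theta^0)/4+\Delta(z)$. The posterior mean of $e^F$ is $\m N/\m D$, where
\[
\m N=\sum_ze^{-10\Delta(z)}\prod_b\sqrt{N_b}\int L_be^{H_b/4}\,dJ,\qquad
\m D=\sum_ze^{-11\Delta(z)}\prod_b\sqrt{N_b}\int L_b\,dJ .
\]
The square root is subadditive, and the blocks of a fixed partition are independent. So \eqref{eq:bb} and Lemma \ref{lem:count} give
\begin{equation}\label{eq:num}
\bbE_0\m N^{1/2}\le\sum_ze^{-5\Delta(z)+4k_z^2}\le1 .
\end{equation}
For any $\theta^*=\theta^{z^*,Q^*}$, keep only the term $z^*$ in $\m D$. Since $\hat p$ maximizes $L$, \eqref{eq:ba} gives
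\begin{equation}\label{eq:den}
\m D\ge e^{-14\Delta(z^*)}\Lambda(\theta^*).
\end{equation}

\emph{Part (i).} Take $(z^*,Q^*)=(z^0,Q^0)$, so that $\Lambda(\theta^*)=1$. By Markov's inequality,
\[
\Pi_n\{F>14\Delta(z^0)+2t\mid A\}\le\min(1,e^{-2t}\m N)\le e^{-t}\m N^{1/2}.
\]
Now use \eqref{eq:num}. The remaining claims follow from $t=n^2\epsilon_{n,k}^2$ and \eqref{eq:basic}.

\emph{Part (ii).} By Jensen's inequality, \eqref{eq:num} and \eqref{eq:den},
\begin{equation}\label{eq:jensen}
\Eb F\le2\log\bbE_0\m N^{1/2}-\bbE_0\log\m D\le K(\theta^0,\theta^*)+14\Delta(z^*).
\end{equation}
Take the infimum over $(z^*,Q^*)$.

\emph{Part (iii).} Write $\tilde\theta=\tilde\theta\wedge\rho+(\tilde\theta-\rho)_+$. Clearly $\norm{\tilde\theta\wedge\rho-\theta^0}^2\le\rho^2n^2$. Truncation at $\rho$ cannot increase the distance $h$ to $\theta^0$, so \eqref{eq:basic} also gives
\[
\norm{\tilde\theta\wedge\rho-\theta^0}^2\le4\rho h^2(\tilde\theta,\theta^0)\le8\rho\{h^2(\theta,\theta^0)+40\Delta(z)\}.
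\]
By (ii), the expectation of the right side is $\lesssim\rho\m R(\theta^0)$. Since $\m R(\theta^0)\ge1$ and $\rho n^2\ge1$, it remains to show that $\Eb\norm{(\tilde\theta-\rho)_+}^2\lesssim\rho$.

Let $\bar\theta^z$ be the matrix of block averages of $\theta^0$, and let $Y=h^2(\theta,\bar\theta^z)$. For fixed $z$, let $\Eb_z$ be the expectation when $A$ is generated from $\theta^0$ and $Q$ from $\Pi_n(\cdot\mid z,A)$. Then $\Eb g\le\sum_z\Eb_zg$ for $g\ge0$. By \eqref{eq:bc} and independence, $\Eb_ze^{Y/4}\le e^{4k_z^2}$.

The entries of $\bar\theta^z$ are at most $\rho$, so $h^2(\theta,\theta\wedge\rho)\le Y$. Hence $\tau\le\rho$ unless $Y>40\Delta(z)$. By Markov's inequality and both parts of Lemma \ref{lem:count}, the partitions with $k_z\ge2$ contribute at most
\[
n^2\sum_{z:k_z\ge2}e^{-6\Delta(z)}\le n^{-2}\sum_ze^{-2\Delta(z)}\le n^{-2}\le\rho .
\]
For the partition with one cluster, $Q$ is a scalar and the average $\bar p$ of $\theta^0$ is at most $\rho$. From $Q\le2\bar p+2h^2(Q,\bar p)$ and \eqref{eq:basic},
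\[
\norm{(\tilde\theta-\rho)_+}^2\le n^2(Q-\bar p)^2\le6\rho Y+4Y^2/n^2 .
\]
Here $\Eb_ze^{Y/4}\le e^4$, so this contribution is also $\lesssim\rho$. \qed

\begin{proof}[Proof of Corollary \ref{cor:graphon}]
Cluster the $\xi_i$ by $k$ intervals of equal length, and let $Q_{rs}$ be the maximum of $\theta^0$ on each block. For $p\le q\le1/2$, \eqref{eq:basic} gives $K(p,q)\le8(\sqrt q-\sqrt p)^2$. Hence
\[
\m R(\theta^0)\le8M^2\rho n^2k^{-2\nu}+14(k^2+n\log k).
\]
With $k=\lceil\min\{(\rho n^2)^{1/(2+2\nu)},(n\rho)^{1/(2\nu)}\}\rceil$, this is at most $C_{\nu,M}\{(\rho n^2)^{1/(1+\nu)}+n\log(en\rho)\}$. Apply Theorem \ref{thm:main}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:usual}}\label{sec:usual}
By convexity it suffices to bound the second supremum from above and the first from below.

\emph{Upper bound.} Let $\Omega(z)=\frac12\sum_b\log N_b$. The posterior mean of $\exp\{h^2(\theta,\theta^0)/4+\Omega(z)\}$ is $\m N_0/\m D_0$, where
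\[
\m N_0=\sum_zp(z)\prod_b\sqrt{N_b}\int_0^1L_be^{H_b/4}\,dq,\qquad\m D_0=\sum_zp(z)\prod_b\int_0^1L_b\,dq .
\]
There are at most $k^n$ terms and $dq\le(\pi/2)\,dJ$, so \eqref{eq:bb} gives $\bbE_0\m N_0^{1/2}\le k^ne^{5k^2}$. The beta integral and the bound $\binom Nx\hat p^x(1-\hat p)^{N-x}\le1$ give $\int L\,dq\ge L(\hat p)/(N+1)$. Argue as in \eqref{eq:jensen}, using Lemma \ref{lem:usual}(a). For every $\theta^0$ and every $\theta^*=\theta^{z^*,Q^*}$ with $k_{z^*}\le k$, we obtain
\begin{equation}\label{eq:occam}
\Eb\{h^2(\theta,\theta^0)/4+\Omega(z)\}\le K(\theta^0,\theta^*)+\sum_{r,s}\log(1+n_r^*n_s^*)+C_a(k^2+n\log k).
\end{equation}
By concavity the sum is at most $k^2\log(1+n^2/k^2)$. Take $\theta^*=\theta^0$ and use \eqref{eq:basic}.

\emph{Lower bound.} Let $C_0$ be a large constant. Outside the range $C_0\sqrt n\le k\le n/C_0$, the quantity $k^2\log(en/k)$ is at most a constant times $k^2+n\log k$, and \eqref{eq:minimax} suffices. Inside the range put $R=k^2\log(n/k)$. Considering $k\le n^{3/4}$ and $k>n^{3/4}$ separately shows that
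\begin{equation}\label{eq:small}
(k^2+n\log n)/R\to0\quad\text{uniformly as }C_0\to\infty .
\end{equation}

Let $\kappa$ be the power of two in $(k/2,k]$, and let $m=n/\kappa$. Divide the nodes into $\kappa$ \emph{classes} with sizes in $[m/2,2m]$, and let $y_i$ be the class of node $i$. Let $S^\kappa$ be a Hadamard matrix of order $\kappa$, so that its entries are $\pm1$ and its rows are orthogonal. Define
\begin{equation}\label{eq:W}
W_{ij}=\eta S^\kappa_{y_iy_j},\qquad\eta=10^{-4}\sqrt R/n .
\end{equation}
Then $\norm W=n\eta$, and the operator norm satisfies $\norm W_{\rm op}^2\le\eta^2\kappa(2m)^2\le8n^2\eta^2/k$.

Let $\theta^*$ have all entries equal to $1/2$, with one cluster, and let $\theta^0=\theta^*+W$. Then $K(\theta^0,\theta^*)\le4n^2\eta^2$. By \eqref{eq:small}, the right side of \eqref{eq:occam} is at most $5n^2\eta^2$ when $C_0$ is large in terms of $a$. Let $\ell$ be the number of clusters of $z$ with at least $\sqrt{n/k}$ nodes. As $\Omega(z)\ge\frac12\ell^2\log(n/k)$, we obtain
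\[
\Eb\ell^2\le10^{-7}k^2,\qquad\Eb\norm{\theta-\theta^*}^2\le42n^2\eta^2 .
\]
Let $P_z$ be the orthogonal projection of $\mathbb R^n$ onto the span of the cluster indicators. The $\ell$ large clusters span a space of dimension $\ell$, and the others contain at most $\sqrt{nk}$ nodes in total. Hence, for large $C_0$,
\[
\Eb\norm{P_zW}^2\le n^2\eta^2\big(8\,\Eb\ell/k+\sqrt{k/n}\big)\le0.003\,n^2\eta^2 .
\]
Since $\langle\theta-\theta^*,W\rangle=\langle\theta-\theta^*,P_zW\rangle$, the Cauchy--Schwarz inequality gives $\bbE_0\langle\hat\theta-\theta^*,W\rangle\le n^2\eta^2/2$. Thus $\bbE_0\langle\theta^0-\hat\theta,W\rangle\ge n^2\eta^2/2$, and $\bbE_0\norm{\hat\theta-\theta^0}^2\ge n^2\eta^2/4\asymp R$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Keep $\kappa,m,\eta,W$ and the classes of Section \ref{sec:usual}. A law $G$ could concentrate near $1/2$, so we replace the constant background by one with many distinct values.

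Let $d$ be the power of two in $(m^{1/4}/2,m^{1/4}]$, and take $c=10^{-10}$. For a large absolute $C_0$ we have $cR\ge2n\log n$ by \eqref{eq:small}, and
\begin{equation}\label{eq:d}
d\ge16,\qquad\log d\ge\tfrac15\log(n/k),\qquad128d^3\eta<1,\qquad\kappa+d^2\le\kappa^2/16 .
\end{equation}
Collect the classes into $d$ \emph{groups} of $\kappa/d$ classes each, and let $g_i$ be the group of node $i$. The group sizes lie in $[n/(2d),2n/d]$. Define
\[
B_{uv}=\frac12+\frac{S^d_{uv}}8+\frac{(u-1)d+v}{16d^2},\qquad\theta^1_{ij}=B_{g_ig_j},\qquad\theta^0=\theta^1+W .
\]
The entries of $B$ lie in $[3/8,11/16]$ and are at least $1/(16d^2)$ apart. In particular, $\theta^0\in\Theta_k\cap[1/4,3/4]^{n\times n}$.

Two rows of a Hadamard matrix differ in half their positions. Rows of $\theta^1$ from different groups thus differ by at least $1/8$ in at least $n/4$ positions, and are at distance at least $\sqrt n/16$. Rows of $\theta^0$ from different classes are at distance at least $\eta\sqrt n$. Within a group this follows from \eqref{eq:W}, and across groups from $1/16-2\eta\ge\eta$. Put
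\[
U=\{\theta:\norm{\theta-\theta^0}\le n\eta/6\},\qquad V=\{\theta\in[1/4,3/4]^{n\times n}:\norm{\theta-\theta^0}\le100n\eta\}.
\]
We claim that every $\Pi\in\m C(cR)$ satisfies
\begin{equation}\label{eq:ratio}
\Pi(U)\le e^{-R/500}\,\Pi(V).
\end{equation}
This inequality is linear in $\Pi$, so we may fix $(p,G)$. Let $\m B=\{X\in\mathbb R^{d\times d}:\norm{X-B}\le4d\eta\}$ and $\beta=G^{\otimes d^2}(\m B)$. Fix a partition $z$ for which some $\theta=\theta^{z,Q}$ lies in $U$. Every such $\theta$ has $\norm{\theta-\theta^1}\le2n\eta$.

\emph{Step 1: merging clusters.} Choose one such $\theta$. Let $g_i'$ be the first group whose row in $\theta^1$ is nearest to row $i$ of $\theta$. Then $g'$ is constant on the clusters of $z$. If $g_i'\ne g_i$, row $i$ of $\theta-\theta^1$ has norm at least $\sqrt n/32$. This happens for at most $4096n\eta^2<n/(2d)$ nodes, so $g'$ takes all $d$ values.

For $X\in\m B$, the matrix $(X_{g_i'g_j'})$ has entries in $[1/4,3/4]$. Its squared distance to $\theta^1$ is at most
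\[
(2n/d)^2(4d\eta)^2+2n\cdot4096n\eta^2<(99n\eta)^2,
\]
so it lies in $V$. The bound on the merging cost therefore gives
\begin{equation}\label{eq:V}
\Pi(V)\ge e^{-cR}p(z)\beta .
\end{equation}

\emph{Step 2: constraints on $Q$.} Let $\theta=\theta^{z,Q}\in U$ be arbitrary. For each $(u,v)$, choose an \emph{anchor} $(i,j)$ with $g_i=u$ and $g_j=v$ that minimizes $|\theta_{ij}-B_{uv}|$. The values of $\theta$ at the anchors form a matrix $X$ with $\{n/(2d)\}\norm{X-B}\le2n\eta$, so $X\in\m B$. By \eqref{eq:d} the entries of $X$ are distinct. The anchors thus lie in distinct blocks of $z$.

The intervals $I_{uv}=[B_{uv}-2\eta,B_{uv}+2\eta]$ are disjoint, so at most $d$ of them have $G(I_{uv})>1/d$. Call node $i$ \emph{good} if row $i$ of $\theta-\theta^0$ has norm less than $\eta\sqrt n/2$. At most $n/9$ nodes are not good. Good nodes from different classes have different rows in $\theta$, and so lie in different clusters of $z$.

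Call $(i,j)$ \emph{useful} if both nodes are good, $|\theta_{ij}-\theta^0_{ij}|\le\eta$, and $G(I_{g_ig_j})\le1/d$. A useful pair has $\theta_{ij}\in I_{g_ig_j}$. The number of pairs that are not useful is at most
\[
(2/9+1/36+4/d)n^2\le n^2/2 .
\]
Choose one representative from each class, uniformly and independently. A pair of nodes from different classes is chosen with probability at least $(2m)^{-2}$, and at most $\kappa(2m)^2$ pairs lie within classes. Some choice therefore contains at least $\kappa^2/8-\kappa$ useful pairs. These lie in distinct blocks of $z$. After discarding those that share a block with an anchor, at least $\kappa^2/16$ remain.

\emph{Step 3: a union bound.} There are at most $n^{2d^2}2^{n}2^{\kappa^2}$ ways to specify the anchors, the representatives and the remaining pairs. Consider a specification that arises in Step 2. Its pairs lie in distinct blocks, so the corresponding entries of $\theta$ are independent with law $G$ under $\Pi(\cdot\mid z)$. The probability that the anchor values form a matrix in $\m B$ and that the other entries fall in their intervals is at most $\beta d^{-\kappa^2/16}$. Hence
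\[
\Pi(U\mid z)\le n^{2d^2}2^{n+\kappa^2}d^{-\kappa^2/16}\beta .
\]
Multiply by $p(z)$, use \eqref{eq:V}, and sum over at most $n^n$ partitions:
\[
\Pi(U)\le n^{n+2d^2}2^{n+\kappa^2}e^{cR}d^{-\kappa^2/16}\,\Pi(V).
\]
By \eqref{eq:d}, $d^{-\kappa^2/16}\le e^{-R/320}$. By \eqref{eq:small} and $d^2\le n$, the other factors have product at most $e^{R/1000}$ for large $C_0$. This proves \eqref{eq:ratio}.

\emph{Step 4: the posterior.} If $\Pi(V)=0$, then $\Pi(U)=0$ and $U$ has posterior probability zero. Assume that $\Pi(V)>0$. For $\theta\in V$,
\[
\bbE_0\Lambda(\theta)^{-1}=\prod_{i,j}\Big\{1+\frac{(\theta_{ij}-\theta^0_{ij})^2}{\theta_{ij}(1-\theta_{ij})}\Big\}\le\exp\Big(\frac{16}3\,10^4n^2\eta^2\Big)\le e^{R/1000}.
\]
Jensen's inequality gives $\bbE_0(\int\Lambda\,d\Pi)^{-1}\le e^{R/1000}/\Pi(V)$. Also $\bbE_0\int_U\Lambda\,d\Pi=\Pi(U)$. By the Cauchy--Schwarz inequality and \eqref{eq:ratio},
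\[
\bbE_0\Pi_n(U\mid A)\le\bbE_0\Pi_n(U\mid A)^{1/2}\le\big\{e^{R/1000}\,\Pi(U)/\Pi(V)\big\}^{1/2}\le e^{-R/2000}.
\]
Since $(n\eta/6)^2\ge cR$, the theorem follows. \qed

\section{Discussion}
Integrating out a block probability costs about $\frac12\log N_b$ in log-likelihood, whereas estimating it adds only a constant to the risk. Under the customary priors, these costs lead the posterior to discard structure that the data can resolve. The product in \eqref{eq:prior} offsets them, and the minimax rate follows for unknown $k$ and unrestricted edge probabilities.

Some questions remain. The sparse Frobenius rate is proved for truncated draws, and we do not know whether one prior can attain it for all $(k,\rho)$ without truncation. Our oracle inequality measures approximation in Kullback--Leibler divergence, so under misspecification it does not imply the Frobenius oracle inequality of \citet{gvz}. We have not optimized the constants, and we make no claim about the cost of sampling from the posterior.

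\begin{thebibliography}{99}
\bibitem[Barron and Cover(1991)]{bc} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\bibitem[Belitser and Nurushev(2019)]{bn} Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.
\bibitem[Castillo(2008)]{castillo} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2.
\bibitem[Gao et al.(2016)]{glmz} Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. \emph{J. Mach. Learn. Res.} 17.
\bibitem[Gao et al.(2015)]{glz} Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.
\bibitem[Gao et al.(2020)]{gvz} Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} 48.
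\bibitem[Gaucher and Klopp(2019)]{gk} Gaucher, S. and Klopp, O. (2019). Maximum likelihood estimation of sparse networks with missing observations. arXiv:1902.10605.
\bibitem[Ghosh et al.(2020)]{gpb} Ghosh, P., Pati, D. and Bhattacharya, A. (2020). Posterior contraction rates for stochastic block models. \emph{Sankhy\=a A} 82.
\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem[Holland et al.(1983)]{hll} Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\bibitem[Klopp et al.(2017)]{ktv} Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45. arXiv:1507.04118.
\bibitem[Krichevsky and Trofimov(1981)]{kt} Krichevsky, R. E. and Trofimov, V. K. (1981). The performance of universal encoding. \emph{IEEE Trans. Inform. Theory} 27.
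\bibitem[Nowicki and Snijders(2001)]{ns} Nowicki, K. and Snijders, T. A. B. (2001). Estimation and prediction for stochastic blockstructures. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem[Papamichalis and Ruane(2026)]{pr} Papamichalis, M. and Ruane, R. (2026). Evidence thresholds of collapsed structured block models. arXiv:2601.02828.
\bibitem[Pati and Bhattacharya(2015)]{pb} Pati, D. and Bhattacharya, A. (2015). Optimal Bayesian estimation in stochastic block models. arXiv:1505.06794.
\bibitem[Peixoto(2013)]{peixoto} Peixoto, T. P. (2013). Parsimonious module inference in large networks. \emph{Phys. Rev. Lett.} 110.
\bibitem[Walker(2004)]{walker} Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32.
\end{thebibliography}
\end{document}
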